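\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}
\newcommand{\FMM}[4]{\ensuremath{\langle{#1}{\times}{#2}{\times}{#3}\,{:}\,{#4}\rangle}}
\newcommand{\scal}[2]{\langle{#1},{#2}\rangle}
\newcommand{\K}{\mathrm{K}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{notation}{Notation}[section]
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newtheorem{question}{Question}[section]

\title{A rational non-commutative algorithm for multiplying $3{\times}m$ by
$m{\times}(2m-1)$ matrices using $4m^2-1$ multiplications, for every $m\ge4$}
\author{Claude}
\date{Autonomous unpublished manuscript}

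\begin{document}
\maketitle

\begin{abstract}
Most recent records for non-commutative matrix multiplication in small formats were found by
computer search, one format at a time. One of them multiplies a $3{\times}4$ matrix by a
$4{\times}7$ matrix with $63$ multiplications. It was found over the complex numbers
in~\cite{alphaevolve} and made rational in~\cite{DPS}.

We show that this algorithm is the first member of an infinite family. For every $m\ge4$, we give
closed formulas that multiply a $3{\times}m$ matrix by an $m{\times}(2m-1)$ matrix with $4m^2-1$
multiplications over any ring in which $2$ is invertible. One more multiplication suffices over an
arbitrary ring. Over the rationals, this lowers the best known rank from $102$ to $99$ for the format
$3{\times}5{\times}9$, and from $204$ to $195$ for $3{\times}7{\times}13$.

These ranks equal the number $n(\ell m+\ell+m-1)/2$ of multiplications used by the
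\emph{commutative} algorithms of Waksman and Rosowski. For all $\ell,m\ge2$, we also attain this
number without commutativity in the format $\ell{\times}m{\times}n$, over any ring if $n=\ell m$, and
over the rationals for every even $n\ge6(\ell-1)(m-1)$. Further new ranks over the rationals include
$82$ for $3{\times}4{\times}9$, $90$ for $3{\times}4{\times}10$ and $186$ for $4{\times}5{\times}13$.
\end{abstract}

\section{Introduction}
Two years after Strassen's algorithm~\cite{strassen}, Hopcroft and Kerr~\cite{HK} extended it to a
family that handles the format $2{\times}m{\times}n$ with $\lceil n(3m+1)/2\rceil$ multiplications,
for $3\le m\le n$. For small formats whose least dimension is $3$, the best known algorithms instead
come from separate computer searches and from combinations of their
outputs~\cite{smirnov,KM,perminov2,perminov3,catalogue}.

One such algorithm, with $63$ multiplications for the format $3{\times}4{\times}7$, was found by
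AlphaEvolve~\cite{alphaevolve}. Dumas, Pernet and Sedoglavic~\cite[Appendix~B]{DPS} gave an
equivalent algorithm with rational coefficients (see~\cite{MSY} for more on such conversions). Our
starting point is that $63$ is the value at $(3,4,7)$ of
\begin{equation}\label{eq:W}
W(\ell,m,n)=\frac{n(\ell m+\ell+m-1)}{2}=\ell mn-\frac{(\ell-1)(m-1)\,n}{2}.
\end{equation}
Over a commutative ring, this many multiplications suffice for an $\ell{\times}n$ by $n{\times}m$
product when $n$ is even, or when $m,n\ge3$ are both odd. This is due to Waksman~\cite{waksman} and
Rosowski~\cite{rosowski}, whose algorithms cannot be applied recursively to blocks. The
Hopcroft--Kerr count is $\lceil W(2,m,n)\rceil$.

We show that the products listed in~\cite{DPS} follow a pattern that works for every $m\ge4$. It
gives a non-commutative algorithm with $W(3,m,2m-1)=4m^2-1$ multiplications and coefficients in
$\ZZ[1/2]$. The pattern combines two classical ideas. Sharing products among many copies of Strassen's
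identities goes back to Hopcroft and Kerr. Making one product serve two outputs, and simplifying the
correction terms by a linear relation, is Pan's trilinear aggregation~\cite{pan}. What we learn from
the $63$ products is how to make the same correction terms serve two different identities.

Section~\ref{sec:framework} fixes the framework, and Section~\ref{sec:blueprint} proves these two
identities. Section~\ref{sec:family} assembles the family. Section~\ref{sec:other} adapts it to other
formats $3{\times}m{\times}n$ with $n$ odd. Section~\ref{sec:waksman} attains $W(\ell,m,n)$ for all
$\ell,m\ge2$ and suitable $n$, and Section~\ref{sec:conclusion} compares our ranks with the
literature. Finally, Appendix~\ref{sec:match} matches the case $m=4$ with~\cite{DPS}, product by
product.

\section{Tensor decompositions and scalar products}\label{sec:framework}
Let $\mathsf A=(a_{hj})$, $\mathsf B=(b_{jk})$ and $\mathsf C=(c_{hk})$ be matrices of indeterminates
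of sizes $\ell{\times}m$, $m{\times}n$ and $\ell{\times}n$. As in~\cite{DPS}, we write
\FMM{\ell}{m}{n}{r} for a decomposition of
\begin{equation}\label{eq:tensor}
\sum_{h,j,k}a_{hj}\otimes b_{jk}\otimes c_{hk}
\end{equation}
into $r$ rank-one tensors. A decomposition over a commutative ring $\K$ computes
$\mathsf A\cdot\mathsf B$ with $r$ multiplications in any $\K$-algebra, commutative or not. It also
yields a decomposition of the same rank for each permutation of $(\ell,m,n)$~\cite{HM}.

\subsection{Describing a decomposition by two of its factors}
\begin{notation}
Let $\cA$ and $\cC$ be the $\K$-modules spanned by the columns of $\mathsf A$ and of $\mathsf C$.
They are free of ranks $m$ and $n$. The $h$-th entry of $v\in\cA$ is a linear form in $\mathsf A$,
denoted by $v(h)$, and likewise for $y\in\cC$. We put $\scal vy=\sum_{h=1}^{\ell}v(h)\,y(h)$.
\end{notation}

\begin{definition}
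A \emph{product} is a linear form in $\mathsf A$ times a linear form in $\mathsf C$. A list of
products \emph{computes} the bilinear forms that lie in its $\K$-linear span.
\end{definition}

\begin{lemma}\label{lem:span}
If $r$ products compute $\scal vy$ for all $v\in\cA$ and $y\in\cC$, then there is a decomposition
\FMM{\ell}{m}{n}{r} over $\K$.
\end{lemma}
\begin{proof}
Let the products be $\alpha_\rho\gamma_\rho$, and write
$\sum_ha_{hj}c_{hk}=\sum_\rho\beta_{\rho jk}\,\alpha_\rho\gamma_\rho$ with $\beta_{\rho jk}\in\K$.
Then~\eqref{eq:tensor} equals
$\sum_\rho\alpha_\rho\otimes\bigl(\sum_{j,k}\beta_{\rho jk}b_{jk}\bigr)\otimes\gamma_\rho$.
\end{proof}
All our decompositions are obtained from this lemma, so $\mathsf B$ plays no further role.

\subsection{A three-term identity}
We use the following identity, which already occurs in Strassen's algorithm.
\begin{lemma}\label{lem:exchange}
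Let $g,g'\in\cA$, let $\gamma,\gamma'$ be linear forms in $\mathsf C$, and let $\varepsilon=\pm1$.
For all indices $i,h$,
\begin{multline*}
\bigl(\varepsilon g(i)+g'(h)\bigr)(\gamma+\varepsilon\gamma')
+\bigl(g(h)-\varepsilon g(i)\bigr)\gamma
+\bigl(g'(i)-\varepsilon g'(h)\bigr)\gamma'\\
=(g+g')(h)\,\gamma+(g+g')(i)\,\gamma'.
\end{multline*}
\end{lemma}
\begin{proof}
Compare the coefficients of $\gamma$ and of $\gamma'$, using $\varepsilon^2=1$.
\end{proof}
The second product on the left does not involve $(g',\gamma')$, and the third does not involve
$(g,\gamma)$. These two correction terms can therefore be reused in many instances of the identity.
The algorithm of~\cite{DPS} turns out to contain $27$ instances that share $18$ correction terms.
Such regularity suggests the following question.
\begin{question}\label{q}
Is the decomposition \FMM{3}{4}{7}{63} sporadic, or does it belong to an infinite family of
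decompositions of rank $W(\ell,m,n)$?
\end{question}

\section{The pattern behind the \texorpdfstring{\FMM{3}{4}{7}{63}}{<3x4x7:63>} tensor
decomposition}\label{sec:blueprint}
In this section $\ell\ge2$ and $\K$ are arbitrary, and the indices $i,h$ range over
$\{1,\dots,\ell\}$. Fix signs $\varepsilon_{ih}=\varepsilon_{hi}=\pm1$ with $\varepsilon_{ii}=1$. The
reader may take them all equal to $1$; another choice is needed only in Appendix~\ref{sec:match}. Fix
also two vectors $x\in\cA$ and $w\in\cC$.

\begin{definition}
A \emph{cell}, with label $j$, consists of a vector $p_j\in\cA$ and vectors
$y^j_1,\dots,y^j_\ell\in\cC$ such that
\begin{equation}\label{eq:sum}
y^j_1+\dots+y^j_\ell=w.
\end{equation}
For $i\ne h$ and for cells $j,k$ we put
\[
g^j_{ih}=\begin{cases}p_j&\text{if } i<h,\\ p_j+x&\text{if } i>h,\end{cases}
\qquad\qquad v_{jk}=p_j+p_k+x.
\]
\end{definition}
The purpose of this definition is that two relations hold simultaneously:
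\begin{equation}\label{eq:twist}
g^j_{ih}-g^j_{hi}=x\quad(i>h),\qquad\qquad g^j_{ih}+g^k_{hi}=v_{jk}\quad(i\ne h).
\end{equation}
We apply Lemma~\ref{lem:exchange} to the first inside a cell, and to the second between two cells.

\subsection{Products attached to one cell}
Put $\sigma^j_i=\sum_h\varepsilon_{ih}\,y^j_i(h)$ and consider the products
\begin{align*}
Z_i&=x(i)\;w(i),\\
T^j_{ih}&=\bigl(g^j_{ih}(h)-\varepsilon_{ih}\,g^j_{ih}(i)\bigr)\;y^j_i(h)&&(i\ne h),\\
X^j_{ih}&=\bigl(\varepsilon_{ih}\,(p_j+x)(i)-p_j(h)\bigr)
          \bigl(y^j_i(h)-\varepsilon_{ih}\,y^j_h(i)\bigr)&&(i>h),\\
D^j_i&=p_j(i)\;\sigma^j_i&&(i<\ell),\\
D^j_\ell&=(p_j+x)(\ell)\;\sigma^j_\ell,\\
E^j_i&=x(i)\sum_{h<i}\bigl(\varepsilon_{ih}\,y^j_i(h)-y^j_h(i)\bigr)&&(1<i<\ell).
\end{align*}
The $Z_i$ are common to all cells. For $i>h$, we abbreviate
$S^j_{ih}=X^j_{ih}+T^j_{ih}+T^j_{hi}$ and $S^j_{hi}=-S^j_{ih}$.

\begin{lemma}\label{lem:cell}
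In every cell $j$,
\begin{align}
\scal{x}{y^j_i}&=Z_i+\sum_{h\ne i}S^j_{ih}&&(1\le i\le\ell),\label{eq:x}\\
\scal{p_j}{y^j_1}&=D^j_1+\sum_{h\ne1}T^j_{1h},\label{eq:first}\\
\scal{p_j+x}{y^j_\ell}&=D^j_\ell+\sum_{h\ne\ell}T^j_{\ell h},\label{eq:last}\\
\scal{p_j}{y^j_i}&=D^j_i+E^j_i+\sum_{h\ne i}T^j_{ih}-\sum_{h<i}S^j_{ih}&&(1<i<\ell).\label{eq:middle}
\end{align}
\end{lemma}
\begin{proof}
We omit the label $j$. For $i>h$, Lemma~\ref{lem:exchange} with $g=p+x$, $g'=-p$, $\gamma=y_i(h)$,
$\gamma'=-y_h(i)$ and $\varepsilon=\varepsilon_{ih}$ gives
\begin{equation}\label{eq:S}
S_{ih}=x(h)\,y_i(h)-x(i)\,y_h(i).
\end{equation}
Both sides are antisymmetric in $(i,h)$, so~\eqref{eq:S} holds for all $i\ne h$. By~\eqref{eq:sum},
\[
\sum_{h\ne i}S_{ih}=\scal{x}{y_i}-x(i)\,y_i(i)-x(i)\,(w-y_i)(i)=\scal{x}{y_i}-Z_i,
\]
which is~\eqref{eq:x}. Next, every $g\in\cA$ satisfies
\begin{equation}\label{eq:direct}
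\scal{g}{y_i}=g(i)\,\sigma_i+\sum_{h\ne i}\bigl(g(h)-\varepsilon_{ih}\,g(i)\bigr)\,y_i(h).
\end{equation}
As $g_{1h}=p$ for all $h\ne1$ and $g_{\ell h}=p+x$ for all $h\ne\ell$, this gives~\eqref{eq:first}
and~\eqref{eq:last}. For $1<i<\ell$, equation~\eqref{eq:direct} with $g=p$ reads
\[
\scal{p}{y_i}=D_i+\sum_{h\ne i}T_{ih}-\sum_{h<i}\bigl(x(h)-\varepsilon_{ih}\,x(i)\bigr)\,y_i(h).
\]
Substituting $x(h)\,y_i(h)=S_{ih}+x(i)\,y_h(i)$ from~\eqref{eq:S} yields~\eqref{eq:middle}.
\end{proof}

\begin{example}
Take $\ell=2$ and a single cell, with $(x,p)$ and $(y_1,y_2)$ bases of $\cA$ and $\cC$.
By~\eqref{eq:x}--\eqref{eq:last}, the products $Z_1,Z_2,T_{12},T_{21},X_{21},D_1,D_2$ compute all
scalar products. We recover Strassen's rank \FMM{2}{2}{2}{7}.
\end{example}

\subsection{Products attached to a pair of cells}
For two distinct cells $j,k$, consider the products
\begin{align*}
G^{jk}_{ih}&=\bigl(\varepsilon_{ih}\,g^j_{ih}(i)+g^k_{hi}(h)\bigr)
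             \bigl(y^j_i(h)+\varepsilon_{ih}\,y^k_h(i)\bigr)\qquad(i\ne h),\\
N^{jk}_i&=v_{jk}(i)\;\bigl(y^j_i+y^k_i-w\bigr)(i).
\end{align*}
Multiplying both factors by $\varepsilon_{ih}$ shows that $G^{jk}_{ih}=G^{kj}_{hi}$, and clearly
$N^{jk}_i=N^{kj}_i$. Hence the \emph{unordered} pair $\{j,k\}$ carries only $\ell(\ell-1)$ products
$G$ and $\ell$ products $N$.

\begin{lemma}\label{lem:pair}
For all distinct cells $j,k$ and every $i$,
\begin{equation}\label{eq:pair}
\scal{v_{jk}}{y^j_i}=N^{jk}_i+\sum_{h\ne i}\bigl(G^{jk}_{ih}+T^j_{ih}+T^k_{hi}\bigr).
\end{equation}
\end{lemma}
\begin{proof}
Write $v=v_{jk}$. Apply Lemma~\ref{lem:exchange} with $g=g^j_{ih}$, $g'=g^k_{hi}$,
$\gamma=y^j_i(h)$, $\gamma'=y^k_h(i)$ and $\varepsilon=\varepsilon_{ih}$. By~\eqref{eq:twist},
\[
G^{jk}_{ih}+T^j_{ih}+T^k_{hi}=v(h)\,y^j_i(h)+v(i)\,y^k_h(i).
\]
By~\eqref{eq:sum} for the cell $k$, the sum of the right-hand sides over $h\ne i$ is
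\[
\scal{v}{y^j_i}-v(i)\,y^j_i(i)+v(i)\,(w-y^k_i)(i)=\scal{v}{y^j_i}-N^{jk}_i.\qedhere
\]
\end{proof}

\section{An infinite family containing the \texorpdfstring{\FMM{3}{4}{7}{63}}{<3x4x7:63>} tensor
decomposition}\label{sec:family}
We can now answer Question~\ref{q}. The answer is the case $\ell=3$ of the next theorem, but the proof
is the same for larger $\ell$.

\begin{theorem}\label{thm:family}
Let $\ell\ge3$, $m\ge2$, $n=(\ell-1)(m-1)+1$ and $r=W(\ell,m,n)+(\ell-3)(m-1)$.
\begin{enumerate}
\item[(a)] If $m\ge4$, there is a decomposition \FMM{\ell}{m}{n}{r} over $\ZZ[1/2]$.
\item[(b)] There is a decomposition \FMM{\ell}{m}{n}{r+1} over $\ZZ$.
\end{enumerate}
In particular, there are decompositions \FMM{3}{m}{(2m-1)}{4m^2-1} over $\ZZ[1/2]$ for all $m\ge4$,
and \FMM{3}{m}{(2m-1)}{4m^2} over $\ZZ$ for all $m\ge2$.
\end{theorem}
\begin{proof}
We use $q=m-1$ cells. Let $x,p_1,\dots,p_q$ be a basis of $\cA$. Let $w$ and the $(\ell-1)q$ vectors
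$y^j_i$ with $i\ne2$ be a basis of $\cC$, and define $y^j_2$ by~\eqref{eq:sum}. Take the following
products:
\begin{itemize}
\item all $Z_i$;
\item for each cell $j$, all $T^j_{ih}$ and $X^j_{ih}$, the $D^j_i$ with $i\ne2$, and the $E^j_i$
with $2<i<\ell$;
\item for each pair $\{j,k\}$, all $G^{jk}_{ih}$ and the $N^{jk}_i$ with $i\ne2$.
\end{itemize}
Their number is
\[
\ell+q\Bigl(3\tbinom\ell2+2\ell-4\Bigr)+(\ell^2-1)\tbinom q2 .
\]
This equals $r-q$, because
\[
W(\ell,m,n)=\tfrac12\bigl((\ell-1)q+1\bigr)\bigl((\ell+1)q+2\ell\bigr)
=\ell+q\Bigl(3\tbinom\ell2+\ell\Bigr)+(\ell^2-1)\tbinom q2 .
\]

Fix $j$ and $i\ne2$. By Lemmas~\ref{lem:cell} and~\ref{lem:pair}, the list computes the scalar
products of $y^j_i$ with $x$, with $p_j$, and with $v_{jk}$ for every $k\ne j$. These vectors generate
$\cA$, since $p_k=v_{jk}-p_j-x$. The list also computes $\scal xw=\sum_iZ_i$. It remains to obtain the
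$q$ forms $\scal{p_j}{w}$.

For any pair $\{j,k\}$, adding the single product $N^{jk}_2$ makes~\eqref{eq:pair} available for
$i=2$ as well. It therefore gives
\begin{equation}\label{eq:w}
\scal{v_{jk}}{w}=\sum_{i}\scal{v_{jk}}{y^j_i}.
\end{equation}
Add the $q-1$ products $N^{1k}_2$ with $2\le k\le q$. There are now $r-1$ products, and all the forms
$\scal{p_k}{w}$ are computed as soon as $\scal{p_1}{w}$ is.

In case (a) we have $q\ge3$, and we add $N^{23}_2$. Then $\scal{p_1}{w}$ follows from~\eqref{eq:w}
and
\begin{equation}\label{eq:triangle}
2p_1=v_{12}+v_{13}-v_{23}-x.
\end{equation}
In case (b) we add $D^1_2$ and $E^1_2$ instead. Then~\eqref{eq:middle} gives $\scal{p_1}{y^1_2}$, and
hence $\scal{p_1}{w}=\sum_i\scal{p_1}{y^1_i}$. Lemma~\ref{lem:span} concludes both cases.
\end{proof}

\begin{remark}
For $\ell=3$, the algorithm of case (a) has $3$ common products, $11$ products per cell, $8$ per pair
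of cells, and $m-1$ products $N_2$. Thus
\[
63=3+3\cdot11+3\cdot8+3\qquad\text{and}\qquad 99=3+4\cdot11+6\cdot8+4,
\]
and the next members are \FMM{3}{6}{11}{143}, \FMM{3}{7}{13}{195} and \FMM{3}{8}{15}{255}. The
inverse of $2$ and the hypothesis $m\ge4$ are both used only in~\eqref{eq:triangle}, which needs a
triangle of cells.
\end{remark}

\section{Rational algorithms for other formats
\texorpdfstring{$3{\times}m{\times}n$}{3xmxn}}\label{sec:other}
The identities of Section~\ref{sec:blueprint} assume no linear independence. We may thus allow
dependent vectors, and join only some pairs of cells. This frees the two larger dimensions from the
relation $n=2m-1$.

\begin{theorem}\label{thm:other}
Let $s,t$ be integers with $3\le s\le t$ or $5\le t\le s$. Put $q=\max(s,t)$ and $d=\min(s,t)-1$, and
let $\eta\in\{0,1\}$ be the parity of $qd$. Then there is a decomposition
\[
\FMM{3}{(s+1)}{(2t+1)}{4st+4q+s+3t+3+2\eta}
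\]
over $\QQ$.
\end{theorem}
\begin{proof}
The case $s=t$ is Theorem~\ref{thm:family}, so assume $s\ne t$. Define a graph on the cells
$1,\dots,q$ as follows. Join $j$ to $j\pm1,\dots,j\pm\lfloor d/2\rfloor$ modulo $q$. If $d$ is odd,
also join $j$ to $j+\lfloor q/2\rfloor$ for $1\le j\le\lfloor q/2\rfloor$. Since $d<q$, no edge is
repeated. There are $(qd-\eta)/2$ edges. Every cell has degree $d$, except for one cell of degree
$d-1$ when $\eta=1$.

Take the three products $Z_i$, the eight products $T^j_{ih},D^j_1,D^j_3$ of each cell, and the three
products $X^j_{ih}$ of each cell $j\le t$. Take also the eight products
$G^{jk}_{ih},N^{jk}_1,N^{jk}_3$ of each edge, and the products $N^{jk}_2$ of $s$ edges specified
below. We show that, for suitable vectors, at most $2\eta$ further scalar products are needed. They
are computed with three products each, so the total is at most
\[
3+8q+3t+4(qd-\eta)+s+6\eta .
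\]
This is the stated rank, as $q(d+1)=st$.

\emph{Case $s<t$.} Let $w$ and the $2t$ vectors $y^j_1,y^j_3$ be a basis of $\cC$. Let
$x,e_1,\dots,e_s$ be a basis of $\cA$, and put $M_j=\sum_{\nu=1}^sj^{\nu}e_\nu$ and $p_j=(-1)^jM_j$.
By Vandermonde's determinant, any $s$ of the $M_j$ are linearly independent and any $s+1$ are affinely
independent.

By Lemmas~\ref{lem:cell} and~\ref{lem:pair}, we obtain the scalar products of $y^j_1$ and $y^j_3$ with
$x$, with $p_j$, and with $p_k$ for every neighbour $k$ of $j$. These vectors form a basis of $\cA$ if
$j$ has degree $d=s-1$. For the exceptional cell they span a hyperplane, and two scalar products are
missing. For the products $N_2$ we choose the edges $\{j,j+1\}$ with $1\le j\le s$. Together with $x$,
the vectors $v_{j,j+1}=x\pm(M_j-M_{j+1})$ form a basis of $\cA$. So~\eqref{eq:w} and the $Z_i$ give
all scalar products with $w$.

\emph{Case $t<s$.} Let $x,p_1,\dots,p_s$ be a basis of $\cA$, and let $w\ne0$. In a complement $\cC'$
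of $\QQ w$, choose the $2s$ vectors $y^j_1,y^j_3$ so that any $2t$ of them form a basis, for instance
on a moment curve. Equation~\eqref{eq:x} for the cells $j\le t$ gives all scalar products with $x$.
Then~\eqref{eq:first} and~\eqref{eq:last} give $\scal{p_j}{y^j_i}$ for all $j$ and $i\in\{1,3\}$. For
every neighbour $k$ of $j$ and $i\in\{1,3\}$, Lemma~\ref{lem:pair} now gives
\[
\scal{p_j}{y^k_i}=\scal{v_{jk}}{y^k_i}-\scal{p_k+x}{y^k_i}.
\]
So we know the scalar products of $p_j$ with $2(d+1)=2t$ vectors, which form a basis of $\cC'$. For
the exceptional cell, two of them are missing. For the products $N_2$ we choose the edges $\{j,j+1\}$
with $1\le j<s$ and the edge $\{1,3\}$, which exists because $d\ge4$. Then~\eqref{eq:w}
and~\eqref{eq:triangle} give $\scal{p_1}{w}$, and successively every $\scal{p_j}{w}$.
\end{proof}

\section{Waksman's count without commutativity}\label{sec:waksman}
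For $\ell\ge4$, the rank in Theorem~\ref{thm:family} exceeds $W(\ell,m,n)$. With more columns, the
value $W(\ell,m,n)$ itself can be reached for all $\ell,m\ge2$. The method extends that of Hopcroft
and Kerr: each column is treated in its own pair of bases, and one multiplication is saved whenever
the bases of two columns fit together.

For $P\in\K^\ell$ and $v\in\cA$, write $v(P)=\sum_hP_h\,v(h)$.
\begin{definition}
For each column $k\in\{1,\dots,n\}$, choose a basis $\{P_k\}\sqcup U_k$ of $\K^\ell$ and a basis
$\{g_k\}\sqcup V_k$ of $\cA$. A \emph{triple} is an element $(k,u,v)$ with $u\in U_k$ and $v\in V_k$.
Two triples $(k,u,v)$ and $(k',u,v)$ are \emph{linked} if
\[
P_{k'}-P_k=\lambda u\qquad\text{and}\qquad g_k-g_{k'}=\mu v
\]
for some units $\lambda,\mu$ of $\K$.
\end{definition}

\begin{lemma}\label{lem:linked}
If there are $e$ disjoint pairs of linked triples, there is a decomposition
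\FMM{\ell}{m}{n}{\ell mn-e} over $\K$. If these pairs cover all triples, its rank is $W(\ell,m,n)$.
\end{lemma}
\begin{proof}
Write the $k$-th column of $\mathsf C$ as $c_k=\gamma_kP_k+\sum_{u\in U_k}\gamma_{ku}u$, where
$\gamma_k$ and the $\gamma_{ku}$ are linear forms in $\mathsf C$. For every $v\in\cA$,
\begin{equation}\label{eq:expand}
\scal{v}{c_k}=v(P_k)\,\gamma_k+\sum_{u\in U_k}v(u)\,\gamma_{ku}.
\end{equation}
First take, for each $k$, the $\ell$ products of~\eqref{eq:expand} with $v=g_k$. They compute
$\scal{g_k}{c_k}$. Next take the product $v(u)\gamma_{ku}$ for each unpaired triple $(k,u,v)$. For
each pair, put $\delta=\gamma_{ku}+\gamma_{k'u}$ and take the single product
$Q=\bigl(g_k(P_k)-g_{k'}(P_{k'})\bigr)\,\delta$. Then
\begin{align*}
\mu^{-1}\bigl(Q+\lambda\,g_k(u)\gamma_{ku}+\lambda\,g_{k'}(u)\gamma_{k'u}\bigr)
&=v(P_{k'})\,\gamma_{ku}+v(P_k)\,\gamma_{k'u}\\
&=\lambda\,v(u)\gamma_{ku}+v(P_k)\,\delta\\
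&=-\lambda\,v(u)\gamma_{k'u}+v(P_{k'})\,\delta .
\end{align*}
The left-hand side is in the span of the products taken so far. Modulo this span, we thus have
$v(u)\gamma_{ku}\equiv-\lambda^{-1}v(P_k)\,\delta$ and
$v(u)\gamma_{k'u}\equiv\lambda^{-1}v(P_{k'})\,\delta$. For each $k$ and $v\in V_k$, the whole
of~\eqref{eq:expand} is therefore congruent to $v(P_k)$ times a linear form in $\mathsf C$, and one
more product computes it. The total is
\[
\ell n+\bigl((\ell-1)(m-1)n-e\bigr)+(m-1)n=\ell mn-e .
\]
The last assertion follows from~\eqref{eq:W}.
\end{proof}

\begin{theorem}\label{thm:waksman}
Let $\ell,m\ge2$. There is a decomposition \FMM{\ell}{m}{n}{W(\ell,m,n)}
\begin{enumerate}
\item[(a)] over $\ZZ$, if $n=\ell m$;
\item[(b)] over $\QQ$, if $n=2st$ with integers $s\ge\ell-1$ and $t\ge m-1$;
\item[(c)] over $\QQ$, if $n=\binom{\ell+m-2}{\ell-1}$;
\item[(d)] over $\QQ$, if $n$ is even and $n\ge6(\ell-1)(m-1)$.
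\end{enumerate}
\end{theorem}
\begin{proof}
For (a) and (b), take an $(\ell-1)$-regular graph whose vertices $\alpha$ carry vectors
$P_\alpha\in\K^\ell$, and an $(m-1)$-regular graph whose vertices $\beta$ carry vectors
$g_\beta\in\cA$. We require that the vectors of any vertex and of its neighbours form a basis. Label
each edge by the difference of the vectors at its ends, in an order fixed once and for all.

Index the columns by pairs $(\alpha,\beta)$. For such a column, the first basis consists of
$P_\alpha$ and the labels of the edges at $\alpha$. The second consists of $g_\beta$ and the labels of
the edges at $\beta$. If $u$ labels the edge $\alpha\alpha'$ and $v$ labels the edge $\beta\beta'$,
then $((\alpha,\beta),u,v)$ is linked to $((\alpha',\beta'),u,v)$, with $\lambda,\mu=\pm1$. This pairs
all triples, so Lemma~\ref{lem:linked} applies.

For (a), use the complete graphs on $\ell$ and $m$ vertices, with the standard bases. For (b), use
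regular bipartite graphs on $s+s$ and $t+t$ vertices, with vectors on moment curves. Keep only the
$2st$ columns $(\alpha,\beta)$ in which both vertices lie in the first part of their graph, or both in
the second. The pairing preserves this set of columns.

For (c), identify $\QQ^\ell$ and $\cA$ with the spaces of polynomials in $z$ of degree less than
$\ell$ and less than $m$. For a finite set $I$ of integers, put $\pi_I=\prod_{i\in I}(z-i)$. Index the
columns by the partitions $I\sqcup J=\{1,\dots,\ell+m-2\}$ with $|I|=\ell-1$, and take
\[
P=\pi_I,\qquad U=\{\pi_{I\setminus\{i\}}:i\in I\},\qquad
g=\pi_J,\qquad V=\{\pi_{J\setminus\{j\}}:j\in J\}.
\]
These give bases, by Lagrange interpolation. Let $(I',J')$ arise from $(I,J)$ by exchanging $i\in I$
with $j\in J$. The vectors $u=\pi_{I\setminus\{i\}}$ and $v=\pi_{J\setminus\{j\}}$ occur in both
columns, and
\[
\pi_{I'}-\pi_I=(i-j)\,u,\qquad\pi_J-\pi_{J'}=(i-j)\,v .
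\]
Again all triples are paired.

For (d), put $a=\ell-1$ and $b=m-1$. By symmetry we may assume $a\le b$. Then
\[
n/2-(2a+1)b\ge(a-1)b\ge(a-1)a .
\]
Every integer that is at least $(a-1)a$ is a non-negative integer combination of $a$ and $a+1$. Hence
$n=2at+2(a+1)t'$ with $t,t'\ge b$. Split the columns accordingly and apply (b) to both parts. As $W$
is linear in $n$, the two ranks add up to $W(\ell,m,n)$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}
Table~\ref{tab} compares some of our ranks with the lowest values that we know of in Sedoglavic's
catalogue~\cite{catalogue} and in Perminov's recent searches~\cite{perminov1,perminov2,perminov3}.

\begin{table}[ht]
\centering
\begin{tabular}{lrrll}
\hline
Format&Previous rank&New rank&Coefficients&Theorem\\
\hline
$3{\times}4{\times}9$&83&82&$\QQ$&\ref{thm:other}\\
$3{\times}4{\times}10$&92&90&$\QQ$&\ref{thm:waksman}(c)\\
$3{\times}5{\times}9$&102&99&$\ZZ[1/2]$&\ref{thm:family}(a)\\
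$3{\times}5{\times}11$&126&124&$\QQ$&\ref{thm:other}\\
$3{\times}5{\times}13$&147&145&$\QQ$&\ref{thm:other}\\
$3{\times}5{\times}16$&180&176&$\QQ$&\ref{thm:waksman}(b)\\
$3{\times}7{\times}13$&204&195&$\ZZ[1/2]$&\ref{thm:family}(a)\\
$3{\times}7{\times}15$&235&228&$\QQ$&\ref{thm:other}\\
$3{\times}9{\times}13$&261&253&$\QQ$&\ref{thm:other}\\
$3{\times}10{\times}15$&335&321&$\QQ$&\ref{thm:other}\\
$4{\times}4{\times}16$&188&184&$\ZZ$&\ref{thm:waksman}(a)\\
$4{\times}5{\times}13$&191&186&$\ZZ[1/2]$&\ref{thm:family}(a)\\
\hline
\end{tabular}
\caption{Some improved upper bounds. By Theorem~\ref{thm:family}(b), the three entries over
$\ZZ[1/2]$ hold over $\ZZ$ with one more multiplication.}\label{tab}
\end{table}

These are bounds for individual formats. They do not improve the exponent of matrix multiplication,
and we do not claim that they are optimal. Indeed, Smirnov's \FMM{3}{3}{6}{40}~\cite{smirnov} lies
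below $W(3,3,6)=42$.

Two questions remain. The first is whether the formula $4m^2-1$ also holds for $m=3$. This would give
rank $35$ for the format $3{\times}3{\times}5$, where Theorem~\ref{thm:family}(b) only recovers the
known value $36$~\cite{smirnov}. The second is to find the least $n$ for which $W(\ell,m,n)$
multiplications suffice. The decompositions \FMM{3}{4}{6}{54} of~\cite{KM} and \FMM{4}{4}{10}{115}
of~\cite{perminov2} both attain this count, and our constructions explain neither. For the latter
format Theorem~\ref{thm:family} gives $118$, so its term $(\ell-3)(m-1)$ is not always necessary.

\begin{thebibliography}{99}
\bibitem{DPS} J.-G. Dumas, C. Pernet and A. Sedoglavic. A non-commutative algorithm for multiplying
$4\times4$ matrices using 48 non-complex multiplications. arXiv:2506.13242.
\bibitem{HK} J. E. Hopcroft and L. R. Kerr. On minimizing the number of multiplications necessary for
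matrix multiplication. \emph{SIAM J. Appl. Math.} 20(1):30--36, 1971.
\bibitem{HM} J. E. Hopcroft and J. Musinski. Duality applied to the complexity of matrix
multiplication and other bilinear forms. \emph{SIAM J. Comput.} 2(3):159--173, 1973.
\bibitem{KM} M. Kauers and J. Moosbauer. Some matrix multiplication schemes. arXiv preprint, 2023.
\bibitem{MSY} Y. Moran, O. Schwartz and S. Yuan. Complex to rational fast matrix multiplication.
arXiv:2602.13171, 2026.
\bibitem{alphaevolve} A. Novikov et al. AlphaEvolve: a coding agent for scientific and algorithmic
discovery. arXiv:2506.13131, 2025.
\bibitem{pan} V. Ya. Pan. Trilinear aggregating with implicit canceling for a new acceleration of
matrix multiplication. \emph{Comput. Math. Appl.} 8(1):23--34, 1982.
\bibitem{perminov1} A. I. Perminov. Fast matrix multiplication via ternary meta flip graphs.
arXiv:2511.20317, 2025.
\bibitem{perminov2} A. I. Perminov. Fast matrix multiplication in small formats: discovering new
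schemes with an open-source flip graph framework. arXiv:2603.02398, 2026.
\bibitem{perminov3} A. I. Perminov. Meta flip graph meets serendipitous product: new fast matrix
multiplication results. arXiv:2606.02480, 2026.
\bibitem{rosowski} A. Rosowski. Fast commutative matrix algorithm. arXiv:1904.07683.
\bibitem{catalogue} A. Sedoglavic. Catalogue of fast matrix multiplication algorithms.
\url{https://fmm.univ-lille.fr}.
\bibitem{smirnov} A. V. Smirnov. The bilinear complexity and practical approximation of matrix
multiplication. \emph{Comput. Math. Math. Phys.} 53(12):1781--1795, 2013.
\bibitem{strassen} V. Strassen. Gaussian elimination is not optimal. \emph{Numer. Math.}
13:354--356, 1969.
\bibitem{waksman} A. Waksman. On Winograd's algorithm for inner products. \emph{IEEE Trans. Comput.}
C-19(4):360--361, 1970.
\end{thebibliography}

\appendix
\section{Recovering the rational \texorpdfstring{\FMM{3}{4}{7}{63}}{<3x4x7:63>}
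algorithm}\label{sec:match}
Let $a_1,\dots,a_4$ and $c_1,\dots,c_7$ be the columns of $\mathsf A$ and $\mathsf C$. In the proof of
Theorem~\ref{thm:family}(a), take $\ell=3$, $m=4$, $\varepsilon_{12}=\varepsilon_{23}=1$,
$\varepsilon_{13}=-1$, and the bases
\begin{gather*}
x=a_2,\qquad(p_1,p_2,p_3)=(a_1-a_2/2,\;a_3-a_2/2,\;a_4-a_2/2),\\
w=c_7,\qquad(y^1_1,y^2_1,y^3_1)=(c_2,c_5,-c_4),\qquad(y^1_3,y^2_3,y^3_3)=(-c_6,-c_3,-c_1).
\end{gather*}
Up to a non-zero scalar, each of our $63$ products is then the first factor times the third factor of
one of the rank-one tensors $m_1,\dots,m_{63}$ of~\cite[Appendix~B]{DPS}. The products $Z_1,Z_2,Z_3$
correspond to $m_{40},m_{63},m_{27}$. The indices of the others are as follows.
\[
\begin{array}{c|ccccccccccc}
j&T_{12}&T_{13}&T_{21}&T_{23}&T_{31}&T_{32}&X_{21}&X_{31}&X_{32}&D_1&D_3\\\hline
1&23&48&2&20&59&8&32&17&16&41&7\\
2&53&18&37&12&31&33&36&45&47&43&11\\
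3&56&5&62&3&42&52&38&54&9&44&13
\end{array}
\]
\[
\begin{array}{c|ccccccccc}
(j,k)&G_{12}&G_{13}&G_{21}&G_{23}&G_{31}&G_{32}&N_1&N_2&N_3\\\hline
(1,2)&19&35&14&25&60&28&4&34&61\\
(1,3)&55&24&30&58&50&46&15&1&6\\
(2,3)&26&10&49&51&22&39&21&57&29
\end{array}
\]
Each entry is checked by substitution. For instance, $y^1_2=c_7-c_2+c_6$, so that
\[
G^{12}_{21}=\Bigl(a_{21}+\frac{a_{22}}2+a_{13}-\frac{a_{12}}2\Bigr)
\bigl(c_{17}-c_{12}+c_{16}+c_{25}\bigr),
\]
and these are the first and third factors of $m_{14}$.
\end{document}
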